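# On uniform consistency of convex and smooth regression estimators on expanding sets under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform convergence rates for kernel regression with nonnegative regressors are usually stated on a prescribed expanding set, and they deteriorate with the unknown minimum of the design density on that set. This paper lets the data choose the set and allows an arbitrary design distribution. The regression function is either convex (or concave) with a known slope bound, or twice differentiable with known derivative bounds. The errors need only a known bound on their conditional variance. We construct a finite-sample confidence band on the whole $d$-dimensional orthant. Within a fixed cube, its width is at most of order $\{\ln n/(n\delta)\}^{2/(4+d)}$ outside an observable set of probability at most $\delta$, provided that this rate tends to zero. When the rate is polynomially small and $\delta\le1/8$, no estimator and no trimming rule can improve it uniformly over designs. If the design density is within a constant factor of a log-concave density, the band for convex functions needs no slope bound. Its width, capped at the noise level, is then at every point and for every convex function within a factor $O(\sqrt{\ln n})$ of the shortest expected length of a valid pointwise confidence interval.

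**Keywords** Confidence band · Convex regression · Distribution-free inference · Expanding set · Trimming · Uniform convergence

## 1 Introduction

Prices, input quantities, incomes and claim sizes take values in the orthant $\mathbb R_+^d$, and their joint distribution is seldom well behaved. It has long tails, it often puts mass on the coordinate faces, and it may concentrate near sets of lower dimension. Nonetheless, the usual analysis of two-step semiparametric estimators (e.g., Newey, 1994) asks for a first-step estimate of $m(x)=E(Y|X=x)$ that is uniformly accurate on the set used in the second step. One would like that set to carry nearly all of the data.

Funke and Hirukawa (2025) provide such a result for the gamma kernel of Chen (2000), in the line of Hansen (2008), Kristensen (2009) and Hirukawa et al. (2022). They assume a smooth design density $f$ and work on $\mathbb S_X=\prod_{j=1}^d[\eta_j,\eta_j^{-1}]$. With smoothing parameters $b_j$, their uniform rate for the Nadaraya-Watson estimator is

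$$
r_n^{-1}\left(\sum_{j=1}^d b_j+\sqrt{\frac{\ln n}{n\sqrt{\prod_{j=1}^d b_j\eta_j}}}\right),\qquad r_n=\inf_{x\in\mathbb S_X}f(x).\tag{1}
$$

Their rate for the local linear estimator carries $r_n^{-2}$. As they point out, $r_n$ is unknown, so the user cannot tell directly how far the set may expand.

This paper addresses the question behind (1). Suppose that a fraction $\delta$ of the population may be trimmed and that nothing is known about the design. How small can the uniform error on the remainder be, and can the remainder be identified from the sample? Under the conditions of Sect. 2.2, the minimax answer within a fixed cube is

$$
\left(\frac{\ln n}{n\delta}\right)^{2/(4+d)},\tag{2}
$$

and the remainder can be identified. This is Stone's (1982) rate for twice differentiable functions, with $n\delta$ in place of the sample size. Moreover, differentiability is not needed. The same rate holds for all convex or concave functions with a known slope bound, however many kinks they have. This case matters on the orthant, where economic theory often implies concavity of a cost or production function but not smoothness.

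Our estimator is not a kernel smoother and has no smoothing parameter. Let $\mathcal M$ be a known class containing $m$, let $\sigma^2$ bound the conditional error variance, and let $\alpha\in(0,1)$. Put

$$
D=\frac{(d+1)(d+2)}2,\qquad \Lambda=D\ln(2n+1)+\ln\frac8\alpha,\qquad \psi(z)=\max\{-1,\min(z,1)\}.
$$

For an ellipsoid $\mathcal E$, let $N(\mathcal E)=\#\{i:X_i\in\mathcal E\}$. We retain the functions whose clipped residuals are small on average over every well-populated ellipsoid:

$$
\mathcal C_n=\left\{g\in\mathcal M:\ \left|\sum_{i:X_i\in\mathcal E}\psi\left(\sqrt{\frac{\Lambda}{N(\mathcal E)}}\,\frac{Y_i-g(X_i)}{\sigma}\right)\right|\le2\Lambda\ \text{ whenever }N(\mathcal E)\ge16\Lambda\right\}.\tag{3}
$$

The band and its width are

$$
\underline m(x)=\inf_{g\in\mathcal C_n}g(x),\qquad \overline m(x)=\sup_{g\in\mathcal C_n}g(x),\qquad W(x)=\overline m(x)-\underline m(x).
$$

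If $\mathcal C_n$ is empty, the band is the whole real line. The estimator $\hat m(x)$ is the midpoint of the band when $W(x)<\infty$, and zero otherwise. The expanding set is a sublevel set of $W$.

The results relate to several strands of the literature. First, uniform bounds that follow the local amount of data are available for one regressor or for Lipschitz functions; see Gaïffas (2009), Schmidt-Hieber and Zamolodtchikov (2024) and Bettinger et al. (2026). With several regressors and more smoothness, the geometry of the support also matters, as Bertin and Klutchnikoff (2026) show for densities. Distribution-free $L^2$ bounds (Györfi et al., 2002; Balázs et al., 2015) imply by Chebyshev's inequality that the error is small at most points. They do not say which points these are, and they give the factor $\delta^{-1/2}$ instead of $\delta^{-2/(4+d)}$. Asking for accuracy on an observable set of large probability is the viewpoint of selective classification (El-Yaniv and Wiener, 2010).

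Second, inverting multiscale tests over a shape-restricted class is an established idea; see Dümbgen (2003) and Davies et al. (2009) for one regressor. Datta et al. (2024) obtain adaptive multivariate bands in the Gaussian white noise model, which corresponds to a uniform design on a cube. We are not aware of an earlier band for multivariate convex regression whose width is controlled under every design.

Third, Cai et al. (2013) construct confidence intervals that are optimal at each individual convex function of one regressor, under Gaussian noise and a regular design. Theorem 4 is a counterpart in every dimension, up to a logarithmic factor. It holds simultaneously at all points, and it allows log-concave design densities that vanish at the boundary and in the tails.

Finally, the main tool is a covering of a cube by ellipsoids on which a given convex function is almost affine (Lemma 4). It is a functional counterpart of the bound on Macbeath regions of Arya et al. (2022). Piecewise affine approximation on simple cells is also the basis of the estimator of Kur and Putterman (2022), which is designed for $L^2$ loss and regular designs. We give a short direct proof of the covering. It uses the volume argument of Klartag (2006) and the stability of log-concave exponential families exploited by Bubeck and Eldan (2019). The step that removes all conditions on the design is to apply the covering to the random envelope $\overline m$ rather than to $m$. The clipping in (3) is analyzed as in Catoni (2012).

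Section 2 bounds the width of the band and establishes the two optimality properties. Section 3 treats smooth functions on the scale of the gamma kernel, and concave functions without a slope bound. Section 4 concludes. Proofs are collected in the Appendix.

Throughout, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $z_+=\max(z,0)$, and $v_d$ is the volume of the unit ball. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. An ellipsoid is the image of the closed unit ball under an invertible affine map, and $2\mathcal E$ is its dilation by two about its center. The empirical distribution of the regressors is $\mu_n$.

## 2 Main results

### 2.1 A finite-sample bound under an arbitrary design

We work under the following conditions.

**Assumption 1** The pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R_+^d$, $i=1,\dots,n$, are i.i.d. The distribution $\mu$ of $X_i$ is arbitrary.

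**Assumption 2** $Y_i=m(X_i)+\epsilon_i$, where $E(\epsilon_i|X_i)=0$ and $E(\epsilon_i^2|X_i)\le\sigma^2$ for a known $\sigma>0$.

**Assumption 3** The function $m$ belongs to a known class $\mathcal M$ of continuous convex functions on $\mathbb R_+^d$.

Assumption 1 allows atoms, singular components and unbounded support. Assumption 2 allows heteroskedasticity and requires no moment beyond the second. The construction (3) is symmetric in sign, so "convex" may be replaced by "concave" throughout.

Let $\mathbb B\subset\mathbb R_+^d$ be a compact axis-parallel hyperrectangle with edge lengths $s_1,\dots,s_d>0$. Let $\mathbb B^+$ be the intersection of $\mathbb R_+^d$ with the concentric hyperrectangle whose edges are three times as long. Define $V(\mathbb B)$ as the smallest $V\in[0,\infty]$ such that

$$
|g(x)-g(x')|\le V\sum_{j=1}^d\frac{|x_j-x_j'|}{s_j}\qquad\text{for all }g\in\mathcal M\text{ and }x,x'\in\mathbb B^+.\tag{4}
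$$

**Theorem 1** *Let Assumptions 1–3 hold. There is an event $\Omega_n$ of probability at least $1-\alpha$ on which the following statements are true.*

*(i) $\underline m(x)\le m(x)\le\overline m(x)$, and hence $|\hat m(x)-m(x)|\le W(x)$, for all $x\in\mathbb R_+^d$.*

*(ii) For all hyperrectangles $\mathbb B$, all $w>0$, and both $\nu=\mu$ and $\nu=\mu_n$,*

$$
\nu\{x\in\mathbb B:W(x)>w\}\le C_0\,\frac{\Lambda}{n}\left(1+\frac{\sigma^2}{w^2}\right)\left(1+\frac{V(\mathbb B)}{w}\right)^{d/2},\tag{5}
$$

*where $C_0$ depends only on $d$.*

The factors in (5) have a simple meaning. About $\{V(\mathbb B)/w\}^{d/2}$ ellipsoids cover $\mathbb B$ in such a way that the upper envelope is affine on each of them, up to an error of order $w$. If one of them contains enough observations, of order $\Lambda\sigma^2/w^2$, then the band is narrow on all of it. This is so wherever those observations lie inside it, even if they all coincide. The remaining ellipsoids contain few observations and therefore have small probability.

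We add two remarks. First, part (i) and the bound for $\mu_n$ are proved conditionally on the regressors. They remain true for deterministic or dependent regressors, provided that, given all regressors, the errors are independent with mean zero and variance at most $\sigma^2$.

Second, suppose that $E(e^{z\epsilon_i}|X_i)\le e^{z^2\sigma^2/2}$ for all real $z$. Then $\psi$ may be replaced by the identity in all our results; see Sect. A.1.1. For the class $\mathcal M_L$ below, $\underline m(x)$ and $\overline m(x)$ then solve linear programs in the values and subgradients of $g$ at $x,X_1,\dots,X_n$. For fixed $d$, these programs have size polynomial in $n$.

### 2.2 Weak and strong uniform convergence on expanding sets

For a fixed $L>0$, let $\mathcal M_L$ be the class of convex functions on $\mathbb R_+^d$ with $|g(x)-g(x')|\le L\|x-x'\|_1$. We let a cube $[0,R_n]^d$ expand and allow probability $\delta_n$ to be trimmed from it.

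**Assumption 4** The sequences $R_n\ge1$ and $\delta_n\in(0,1/8]$ satisfy

$$
a_n:=\left\{\frac{\sigma^2(LR_n)^{d/2}\ln n}{n\delta_n}\right\}^{2/(4+d)}\to0.\tag{6}
$$

**Theorem 2** *Let Assumptions 1–4 hold with $\mathcal M=\mathcal M_L$, and take $\alpha=n^{-2}$. There is a constant $C_1$, depending only on $d$, with the following property. For all $n$ beyond a threshold that does not depend on $\mu$ or $m$, statements (i) and (ii) hold with probability at least $1-n^{-2}$. In particular, almost surely they hold for all large $n$.*

*(i) The set $\hat{\mathbb S}_n=\{x\in\mathbb R_+^d:W(x)\le C_1a_n\}$ satisfies*

$$
\sup_{x\in\hat{\mathbb S}_n}|\hat m(x)-m(x)|\le C_1a_n\qquad\text{and}\qquad\mu\big([0,R_n]^d\setminus\hat{\mathbb S}_n\big)\le\delta_n.
$$

*(ii) If $\mu$ is concentrated on a fixed cube $[0,R]^d$, then $\int W^2d\mu\le C_2(\ln n/n)^{4/(4+d)}$, where $C_2$ depends only on $d,\sigma,L$ and $R$.*

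If $R_n\to\infty$ and $\delta_n\to0$, then $\mu(\hat{\mathbb S}_n)\to1$ almost surely, for every design. The next theorem shows that the dependence of $a_n$ on $n$, $R_n$ and $\delta_n$ cannot be improved uniformly over designs. The competitor may know the design and may use the responses to decide what to trim.

**Theorem 3** *Let Assumption 4 hold, and suppose that $LR_n/a_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$. Let the sample be i.i.d., with $N(0,\sigma^2)$ errors independent of the regressors. There are a constant $c>0$, depending only on $d$ and $\gamma$, and absolutely continuous designs $\mu^{(n)}$ on $[0,R_n]^d$ such that, for all estimators $\tilde m_n$ and all data-dependent Borel sets $\tilde{\mathbb S}_n$,*

$$
\inf_{m\in\mathcal M_L}\Pr\nolimits_m\left\{\mu^{(n)}\big([0,R_n]^d\setminus\tilde{\mathbb S}_n\big)\le\delta_n\ \text{ and }\ \sup_{x\in\tilde{\mathbb S}_n}|\tilde m_n(x)-m(x)|<ca_n\right\}\to0.
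$$

Three comments follow. First, for convex functions it is essential that the set is not prescribed. Take Gaussian errors, the uniform design on $[0,1]^d$ and any point $x$ of that cube. Put $m_1(u)=L\|u-x\|_1$ and $m_2=\max(m_1,Lh)$, with $h=n^{-1/(2+d)}$. The two functions differ by $Lh$ at $x$, whereas the Kullback-Leibler divergence between the two samples is at most $2^{d-1}L^2/\sigma^2$. By the two-point method, the minimax error at $x$ is at least of order $n^{-1/(2+d)}$. Letting the data discard any fixed fraction of the population improves this to $(\ln n/n)^{2/(4+d)}$.

Second, by Theorem 2(ii) the mean squared width of the band is within a logarithmic factor of $n^{-4/(4+d)}$. This is the minimax $L^2$ rate for merely estimating a Lipschitz convex function (Balázs et al., 2015). The least squares estimator does not attain it when $d\ge5$ (Kur et al., 2024).

Third, $a_n=o(n^{-1/4})$ whenever $d\le3$ and $R_n^{d/2}\ln n/\delta_n=o(n^{(4-d)/8})$. This is the accuracy commonly demanded of a first-step estimator. Because $\hat{\mathbb S}_n$ depends on the responses, a second step should use an independent part of the sample.

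### 2.3 Optimality at every function and every point

Theorem 3 concerns the least favorable design and function. For a broad family of designs, the band is also nearly optimal case by case. Let $\mathcal M_\infty$ be the class of all continuous convex functions on $\mathbb R_+^d$. Following Cai et al. (2013), we measure the difficulty of the problem at $m$ and $x$ by the local modulus

$$
\omega(x,\tau)=\sup\left\{|g(x)-m(x)|:\ g\in\mathcal M_\infty,\ \int(g-m)^2d\mu\le\tau^2\right\}.
$$

Replacing $g$ by $m+(g-m)/K$ shows that

$$
\omega(x,K\tau)\le K\omega(x,\tau)\qquad\text{for }K\ge1.\tag{7}
$$

**Assumption 5** The design has a density $f$ with $\kappa^{-1}f_0\le f\le\kappa f_0$, for some $\kappa\ge1$ and some log-concave density $f_0$ on $\mathbb R_+^d$.

Examples are products of gamma densities with shape parameters at least one, truncated normal densities, and densities bounded away from zero and infinity on a convex body. Neither $f_0$ nor $\kappa$ has to be known.

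**Theorem 4** *Let Assumptions 1–3 and 5 hold; the choice $\mathcal M=\mathcal M_\infty$ is allowed.*

*(i) On $\Omega_n$, for all $x\in\mathbb R_+^d$,*

$$
\min\{W(x),\sigma\}\le C_3\,\omega\big(x,\sigma\sqrt{\Lambda/n}\big)\le C_3\sqrt\Lambda\;\omega\big(x,\sigma/\sqrt n\big),
$$

*where $C_3$ depends only on $d$ and $\kappa$.*

*(ii) Suppose that the errors are $N(0,\sigma^2)$ and independent of the regressors, and that $\alpha<1/4$. Fix $x$. Let $I$ be a random interval that covers $g(x)$ with probability at least $1-\alpha$ whenever the regression function is $g\in\mathcal M_\infty$. Then the expected length of $I$ under $m$ is at least $(1/2-2\alpha)\,\omega(x,\sigma/\sqrt n)$.*

Part (ii) is the standard two-point bound and serves to interpret part (i). The interval $I$ may be tailored to one point and to the true function, while the band is simultaneous.

Lemma 5 in the Appendix also gives explicit rates on $\Omega_n$. Let $x$ be an interior point near which the design density is bounded away from zero. If $m$ is affine near $x$, then $W(x)=O(\sqrt{\Lambda/n})$. If near $x$ it is a twice continuously differentiable function of $d_0$ unknown linear indices, then $W(x)=O\{(\Lambda/n)^{2/(4+d_0)}\}$. To see this, apply the lemma to a parallelepiped with $d_0$ edges of order $\sqrt w$ and the other edges fixed, in directions along which $m$ is constant.

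## 3 Applications

### 3.1 Smooth regression on the scale of the gamma kernel

The gamma kernel at $x$ has spread of order $\sqrt{b(x+b)}$, which is roughly constant on the square-root scale. Its leading bias involves a first derivative and $x$ times a second derivative. Accordingly, let $\mathcal G_L$ consist of the continuous functions $g$ on $\mathbb R_+^d$ that are twice continuously differentiable in the interior, with

$$
\left|\frac{\partial g(x)}{\partial x_j}\right|\le L\quad\text{and}\quad\sqrt{x_jx_k}\left|\frac{\partial^2g(x)}{\partial x_j\partial x_k}\right|\le L\qquad\text{for all }j,k.\tag{8}
$$

No shape restriction is imposed. In this subsection the band is built from (3) with $\mathcal M=\mathcal G_L$. The condition $X_i\in\mathcal E$ is replaced by $(\sqrt{X_{i1}},\dots,\sqrt{X_{id}})\in\mathcal E$, also in the definition of $N(\mathcal E)$.

**Theorem 5** *Let Assumptions 1 and 2 hold, let $m\in\mathcal G_L$ for a known $L$, and take $\alpha=n^{-2}$.*

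*(i) The band covers $m$ on $\mathbb R_+^d$ with probability at least $1-n^{-2}$. Under Assumption 4, the conclusion of Theorem 2(i) holds, with another constant $C_1$ depending only on $d$.*

*(ii) Theorem 3 holds with $\mathcal G_L$ in place of $\mathcal M_L$.*

*(iii) Let $\eta_j=\eta_j(n)\in(0,1)$. Suppose that $\mu$ has a density that is at least $r_n'>0$ on $\prod_j[\eta_j/4,4/\eta_j]$, and that*

$$
b_n:=\left(\frac{\ln n}{nr_n'\prod_{j=1}^d\eta_j^{1/2}}\right)^{2/(4+d)}=o\Big(\min_j\eta_j\Big).
$$

*Then $\sup_{x\in\mathbb S_X}|\hat m(x)-m(x)|=O(b_n)$ almost surely.*

Part (iii) permits a comparison with (1). Whatever the smoothing parameters, (1) is at least of order $r_n^{-1}\{\ln n/(n\prod_j\eta_j^{1/2})\}^{2/(4+d)}$. In $b_n$, the inverse of the density bound has exponent $2/(4+d)$ instead of one, and the procedure does not use that bound. The two sets of assumptions are not nested, however. Funke and Hirukawa (2025) place derivative bounds on $f$ and $mf$, and they let conditional moments grow where $f$ is small. We place derivative bounds on $m$ alone and bound the conditional variance.

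### 3.2 Concave cost and production functions

Cobb-Douglas functions have unbounded slopes at the boundary, and Leontief functions have kinks. With nonincreasing returns to scale, both are nonnegative and concave on the orthant. For such functions an upper bound on the level can replace the slope bound.

**Theorem 6** *Let Assumptions 1 and 2 hold, and let $m$ belong to a known class $\mathcal M$ of continuous, nonnegative, concave functions on $\mathbb R_+^d$. For $\eta\in(0,1)^d$ put $M_\eta=\sup_{g\in\mathcal M}g(2/\eta_1,\dots,2/\eta_d)$. With probability at least $1-\alpha$, the band defined by (3) covers $m$ on $\mathbb R_+^d$ and, for all $\eta$ and all $w>0$,*

$$
\mu\{x\in\mathbb S_X:W(x)>w\}\le5^dC_0\,\frac\Lambda n\left(1+\frac{\sigma^2}{w^2}\right)\left(1+\frac{M_\eta}w\right)^{d/2}\prod_{j=1}^d\ln\frac e{\eta_j}.
$$

If $\mathcal M$ is uniformly bounded, $\mathbb S_X$ may therefore expand at any polynomial speed. The only cost is a factor of order $(\ln n)^d$ in the trimmed probability.

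## 4 Conclusion

We have determined the minimax trade-off between uniform accuracy and trimmed probability when the design is unrestricted. Under the stated conditions it is the same for twice differentiable functions and for Lipschitz convex functions. It is attained by a confidence band whose width shows where the estimate can be trusted, so no lower bound on a design density has to be assumed or estimated. For designs comparable to log-concave ones, the band for convex functions is also optimal at each function and each point, up to a logarithmic factor and the cap at the noise level.

Some limitations remain. The procedure uses a bound on the error variance. Under arbitrary designs it also uses a bound on slopes, derivatives or levels. The constants depend on $d$ and have not been optimized, and we make no claim about numerical performance in small samples.

## Appendix

### A.1 Proof of Theorem 1

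The proof rests on four lemmata. Lemma 1 contains all the probability theory. Lemma 2 carries a bound from one point of an ellipsoid to all others. Lemma 3 collects facts on log-concave densities, and Lemma 4 is the covering. Put $t(\mathcal E)=8\sigma\sqrt{\Lambda/N(\mathcal E)}$.

**Lemma 1** *Let Assumptions 1 and 2 hold and let $m\in\mathcal M$. There is an event $\Omega_n$ of probability at least $1-\alpha$ on which:*

*(i) $m\in\mathcal C_n$;*

*(ii) if $g\in\mathcal C_n$ and $N(\mathcal E)\ge16\Lambda$, then $g(X_i)<m(X_i)+t(\mathcal E)$ for some $X_i\in\mathcal E$, and $g(X_k)>m(X_k)-t(\mathcal E)$ for some $X_k\in\mathcal E$;*

*(iii) $n\mu(\mathcal E)\le2N(\mathcal E)+4\Lambda$ for every ellipsoid $\mathcal E$.*

**Lemma 2** *If $\phi$ is concave and nonnegative on $2\mathcal E$, then $\phi(x)\le3\phi(x')$ for all $x,x'\in\mathcal E$.*

**Lemma 3** *There are constants $\rho\in(0,1]$, $K_0\ge1$ and $c_1>0$, depending only on $d$, with the following property. Let $p$ be an upper semicontinuous log-concave density on $\mathbb R^d$ with mean zero and identity covariance, and let $\|\theta\|\le\rho$. Then:*

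*(i) $p\ge c_1$ on $[-\rho,\rho]^d$;*

*(ii) $\sup_ze^{\theta^\top z}p(z)\le e^{K_0}\sup_zp(z)$;*

*(iii) the covariance matrix of the density proportional to $e^{\theta^\top z}p(z)$ lies between $I/2$ and $2I$.*

**Lemma 4** *Let $H$ be convex on $\mathbb R^d$ with $|H(x)-H(x')|\le V\|x-x'\|_1$, and let $\zeta>0$. Then $[0,1]^d$ is covered by at most $C(1+V/\zeta)^{d/2}$ ellipsoids $\mathcal E\subset[-1,2]^d$, each of which admits an affine function $l$ with*

$$
l-\zeta\le H\le l\qquad\text{on }2\mathcal E.
$$

*Here $C$ depends only on $d$.*

#### A.1.1 Proof of Lemma 1

Every ellipsoid has the form $\{q\ge0\}$, with $q$ in the $D$-dimensional space of polynomials of degree at most two. Hence ellipsoids have Vapnik-Chervonenkis dimension at most $D$, and they pick out at most $(k+1)^D$ subsets of any $k$ points (Devroye et al., 1996, Chap. 13).

Condition on the regressors. Fix an ellipsoid with $N=N(\mathcal E)\ge16\Lambda$, and put $\lambda=\sigma^{-1}\sqrt{\Lambda/N}$. For $s\in\{-1,1\}$ and $t\ge0$, let

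$$
T(s,t)=\sum_{i:X_i\in\mathcal E}\psi\{\lambda(s\epsilon_i-t)\}.
$$

The inequality $e^{\psi(z)}\le1+z+z^2$ holds for all real $z$. Together with Assumption 2, it gives

$$
E\{e^{T(s,t)}\mid X_1,\dots,X_n\}\le(1-\lambda t+\lambda^2\sigma^2+\lambda^2t^2)^N\le\exp\{\Lambda-N\lambda t(1-\lambda t)\}.\tag{9}
$$

For $t=0$ the right-hand side is $e^\Lambda$. For $t=t(\mathcal E)$ we have $\lambda t=8\Lambda/N\le1/2$, so it is at most $e^{-3\Lambda}$. By Markov's inequality, each of the four events

$$
\{T(s,0)>2\Lambda\},\qquad\{T(s,t(\mathcal E))\ge-2\Lambda\},\qquad s=\pm1,
$$

has conditional probability at most $e^{-\Lambda}$. These events depend on $\mathcal E$ only through the subset of the sample that it picks out. Hence, with probability at least $1-4(n+1)^De^{-\Lambda}\ge1-\alpha/2$, none of them occurs for any ellipsoid.

In that case (i) holds, because $\psi$ is odd. Suppose next that $s(g-m)\ge t(\mathcal E)$ at all sample points in $\mathcal E$. Since $\psi$ is odd and nondecreasing,

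$$
s\sum_{i:X_i\in\mathcal E}\psi[\lambda\{Y_i-g(X_i)\}]\le T(s,t(\mathcal E))<-2\Lambda,
$$

so $g\notin\mathcal C_n$. This proves (ii).

For (iii) we use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class with shatter coefficient $S(\cdot)$, it states that with probability at least $1-\beta$ every member $A$ satisfies

$$
\mu(A)-\mu_n(A)\le2\sqrt{\mu(A)\{\ln S(2n)+\ln(4/\beta)\}/n}.
$$

With $\beta=\alpha/2$, this gives $\mu(\mathcal E)-\mu_n(\mathcal E)\le2\sqrt{\mu(\mathcal E)\Lambda/n}\le\mu(\mathcal E)/2+2\Lambda/n$, which is (iii). □

For the sub-Gaussian errors mentioned in Sect. 2.1, with $\psi$ the identity, the left-hand side of (9) is at most $\exp(\Lambda/2-N\lambda t)$. The lemma therefore holds in that case too, and $\psi$ is used nowhere else.

#### A.1.2 Proof of Lemma 2

The point $u=\frac32x'-\frac12x$ lies in $2\mathcal E$, and $x'=\frac13x+\frac23u$. Therefore $\phi(x')\ge\frac13\phi(x)+\frac23\phi(u)\ge\frac13\phi(x)$. □

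#### A.1.3 Proof of Lemma 3

There are positive constants $c_1,\dots,c_4$, depending only on $d$, such that every $p$ as in the lemma satisfies

$$
c_1\mathbf 1\{\|z\|\le c_2\}\le p(z)\le c_3e^{-c_4\|z\|}\qquad\text{for all }z.
$$

See Lovász and Vempala (2007, Theorem 5.14) for the lower bound and Kim and Samworth (2016, Theorem 2) for the upper bound.

Take $\rho\le\min(1,c_2/\sqrt d,c_4/2)$. Then (i) holds, and (ii) holds with $K_0=1+\ln(c_3/c_1)$. Moreover, $|e^{\theta^\top z}-1|\le\rho\|z\|e^{c_4\|z\|/2}$, so

$$
\int(1+\|z\|^2)\,|e^{\theta^\top z}-1|\,p(z)\,dz\le C\rho
$$

with $C$ depending only on $d$. Thus the integral and the first two moments of $e^{\theta^\top z}p(z)$ differ from those of $p$ by $O(\rho)$, uniformly in $p$. Decreasing $\rho$ gives (iii). □

#### A.1.4 Proof of Lemma 4

We attach an ellipsoid to each point by means of a log-concave exponential family, and then count disjoint ellipsoids by volume.

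*Step 1: the exponential family.* Put $F(x)=(2K_0/\zeta)H(x)+\|x\|_1$ and $V_1=1+2K_0V/\zeta$. Let $F^*(y)=\sup_x\{x^\top y-F(x)\}$. This function is convex, lower semicontinuous and bounded below by $-F(0)$. It is infinite outside $[-V_1,V_1]^d$. It is finite on $y_0+[-1,1]^d$, where $y_0$ is a subgradient of $(2K_0/\zeta)H$ at the origin. Consequently

$$
\Phi(x)=\ln\int e^{x^\top y-F^*(y)}dy
$$

is finite and smooth on $\mathbb R^d$, and $p_x(y)=e^{x^\top y-F^*(y)-\Phi(x)}$ is an upper semicontinuous log-concave density. Its mean is $\nabla\Phi(x)\in[-V_1,V_1]^d$. Its covariance is the positive definite matrix $\Sigma(x)=\nabla^2\Phi(x)$. Define

$$
Q(x)=\Sigma(x)+I,\qquad\mathcal E_x(s)=\{x+h:h^\top Q(x)h\le s^2\}.
$$

*Step 2: local properties.* Let $x+h\in\mathcal E_x(\rho)$ and put $\theta=\Sigma(x)^{1/2}h$, so that $\|\theta\|\le\rho$. Let $p$ be the density of $\Sigma(x)^{-1/2}\{y-\nabla\Phi(x)\}$ when $y$ has density $p_x$. Since $p_{x+h}(y)$ is proportional to $e^{h^\top y}p_x(y)$, Lemma 3(iii) gives

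$$
\tfrac12Q(x)\preceq Q(x+h)\preceq2Q(x).\tag{10}
$$

By Fenchel duality, $F(x+h)=\Phi(x)+\ln\sup_ye^{h^\top y}p_x(y)$. Hence, by Lemma 3(ii),

$$
F(x+h)-F(x)-h^\top\nabla\Phi(x)=\ln\frac{\sup_ze^{\theta^\top z}p(z)}{\sup_zp(z)}\le K_0.
$$

Add the same inequality for $-h$. Second differences of $\|\cdot\|_1$ are nonnegative, so

$$
H(x+h)+H(x-h)-2H(x)\le\zeta.
$$

Let $l_0$ be an affine function supporting $H$ at $x$. The numbers $(H-l_0)(x+h)$ and $(H-l_0)(x-h)$ are nonnegative and sum to at most $\zeta$. With $l=l_0+\zeta$ we obtain

$$
l-\zeta\le H\le l\qquad\text{on }\mathcal E_x(\rho).\tag{11}
$$

*Step 3: counting.* Put $s=\rho/6$. Suppose that $x_1,\dots,x_J\in[0,1]^d$ are such that the ellipsoids $\mathcal E_{x_k}(s)$ are pairwise disjoint. Because $Q\succeq I$ and $\rho\le1$, each $\mathcal E_{x_k}(\rho)$ lies in $[-1,2]^d$. By (10),

$$
\int_{\mathcal E_{x_k}(s)}\sqrt{\det Q(x)}\,dx\ge2^{-d/2}s^dv_d.
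$$

The map $x\mapsto\nabla\Phi(x)+x$ is the gradient of a strictly convex function, so it is injective. Its Jacobian matrix is $Q(x)$, and it sends $[-1,2]^d$ into a cube of edge $2V_1+3$. The Cauchy-Schwarz inequality and a change of variables yield

$$
J\,2^{-d/2}s^dv_d\le\int_{[-1,2]^d}\sqrt{\det Q}\le\left(3^d\int_{[-1,2]^d}\det Q\right)^{1/2}\le\{3(2V_1+3)\}^{d/2}.
$$

Thus $J\le C(1+V/\zeta)^{d/2}$.

*Step 4: covering.* Take such a family with $J$ as large as possible, and let $x\in[0,1]^d$. Then $\mathcal E_x(s)$ meets some $\mathcal E_{x_k}(s)$ at a point $u$. By (10), $Q(x_k)\preceq2Q(u)\preceq4Q(x)$. In the norm defined by $Q(x_k)$, the distance from $x_k$ to $x$ is therefore at most $s+2s=\rho/2$. Hence the ellipsoids $\mathcal E_{x_k}(\rho/2)$ cover $[0,1]^d$, and (11) holds on their doubles. □

#### A.1.5 Proof of Theorem 1

We argue on $\Omega_n$, where everything is deterministic. Part (i) follows from Lemma 1(i).

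For part (ii), fix $\mathbb B$ and $w$. We may assume that $V=V(\mathbb B)<\infty$. Affine changes of coordinates preserve ellipsoids and convexity, so we use coordinates in which $\mathbb B=[0,1]^d$. Every sample point in $[-1,2]^d$ then lies in $\mathbb B^+$. For $g\in\mathcal C_n$, put

$$
\tilde g(x)=\min_{u\in\mathbb B^+}\{g(u)+V\|x-u\|_1\},\qquad x\in\mathbb R^d.
$$

This function is convex and $V$-Lipschitz for $\|\cdot\|_1$. By (4), it equals $g$ on $\mathbb B^+$.

The envelope $H=\sup_{g\in\mathcal C_n}\tilde g$ is either convex and $V$-Lipschitz, or identically $+\infty$. Apply Lemma 4 with $\zeta=w/108$, to $H$ in the first case and to the zero function in the second. Call an ellipsoid of the covering *heavy* if

$$
N(\mathcal E)\ge N_0:=\Lambda\max(16,\,192^2\sigma^2/w^2).
$$

Let $\mathcal E$ be heavy, and write $t=t(\mathcal E)$, so that $t\le w/24$. By Lemma 1(ii), every $\tilde g$ lies below $m+t$ at one of the finitely many sample points in $\mathcal E$. Hence $H$ is finite, and there is an affine $l$ with $l-\zeta\le H\le l$ on $2\mathcal E$. For each $g\in\mathcal C_n$, including $g=m$, the function $\phi_g=l-\tilde g$ is concave and nonnegative on $2\mathcal E$. We now use Lemma 2 three times.

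1. Choose $g_0\in\mathcal C_n$ with $\tilde g_0\ge H-\zeta$ at the center of $\mathcal E$. Then $\phi_{g_0}\le2\zeta$ at the center, so $\phi_{g_0}\le6\zeta$ on $\mathcal E$.
2. At some sample point in $\mathcal E$ we have $g_0<m+t$, and there $\phi_m\le6\zeta+t$. So $\phi_m\le18\zeta+3t$ on $\mathcal E$.
3. Let $g\in\mathcal C_n$ be arbitrary. At some sample point in $\mathcal E$ we have $g>m-t$, and there $\phi_g\le18\zeta+4t$. So $0\le\phi_g\le54\zeta+12t\le w$ on $\mathcal E$.

It follows that $W\le w$ on $\mathcal E\cap\mathbb B$.

The set $\{x\in\mathbb B:W(x)>w\}$ is Borel, because $W$ is lower semicontinuous. We have shown that it is covered by the ellipsoids that are not heavy. Each of these has $\mu_n(\mathcal E)\le N_0/n$, and $\mu(\mathcal E)\le3N_0/n$ by Lemma 1(iii). There are at most $C(1+108V/w)^{d/2}$ of them, which gives (5). □

### A.2 Proof of Theorem 2

With $\alpha=n^{-2}$, we have $\Lambda\le C\ln n$ for $n\ge2$. For $\mathbb B=[0,R_n]^d$, we have $V(\mathbb B)\le LR_n$. Put $w=C_1a_n$. For large $n$, $w\le\min(\sigma,LR_n)$, so the right-hand side of (5) is at most

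$$
C'\,\frac{\sigma^2(LR_n)^{d/2}\ln n}{n\,w^{(4+d)/2}}=C'C_1^{-(4+d)/2}\delta_n,
$$

where $C'$ depends only on $d$. Taking $C_1$ large proves (i) on $\Omega_n$.

For (ii), let $n\ge16\Lambda$, and apply Lemma 1(ii) to a ball containing $[0,R]^d$. For this ball $t(\mathcal E)\le2\sigma$. Since $g-m$ is $2L$-Lipschitz, $|g-m|\le2\sigma+2dLR$ on the cube for every $g\in\mathcal C_n$. Hence $W\le4\sigma+4dLR$ there. Combining this with (5) gives

$$
\mu\{W>w\}\le C''(\ln n/n)\,w^{-2-d/2}\qquad\text{for all }w>0,
$$

where $C''$ depends only on $d,\sigma,L$ and $R$. With $w_0=(\ln n/n)^{2/(4+d)}$,

$$
\int W^2d\mu\le w_0^2+\int_{w_0}^\infty2w\,\mu\{W>w\}\,dw\le(1+4C''/d)\,w_0^2.
$$

The almost sure statement follows from the Borel-Cantelli lemma. □

### A.3 Proof of Theorem 3

Write $R=R_n$ and $\delta=\delta_n$, and let $n$ be large.

*Step 1: construction.* Fix a smooth function $\varphi$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Let $C_\varphi\ge1$ bound its first partial derivatives and the operator norm of its Hessian. Put

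$$
c_0=\min\left\{\frac1{2C_\varphi},\sqrt{\frac\gamma{192}}\right\},\qquad J=\left\lceil\sqrt{LR/a_n}\right\rceil,\qquad A=\frac{c_0LR}{J^2},\qquad K=J^d-1.
$$

Then $c_0a_n/4\le A\le\sigma$, $K\ge J^d/2$ and $\ln K\ge(\gamma/3)\ln n$.

For $k\in\{0,\dots,J-1\}^d$, let $\mathbb Q_k=(R/J)(k+[1/4,3/4]^d)$. The design $\mu^{(n)}$ spreads mass $1-4\delta$ uniformly on $\mathbb Q_0$, and mass $p=4\delta/K$ uniformly on each of the other $K$ cubes. For signs $\theta=(\theta_k)_{k\ne0}$, define

$$
m_\theta(x)=m_*(x)+A\sum_{k\ne0}\theta_k\,\varphi(Jx/R-k),\qquad m_*(x)=\frac L2\sum_{j=1}^d\int_0^{x_j}\min(u/R,1)\,du.
$$

The perturbation $m_\theta-m_*$ has compact support in $(0,R)^d$. Its partial derivatives are bounded by $L/2$, and its Hessian has operator norm at most $L/(2R)$. The convex function $m_*$ has partial derivatives in $[0,L/2]$, and its Hessian on $(0,R)^d$ is $\{L/(2R)\}I$. Hence $m_\theta\in\mathcal M_L$. Finally, by (6),

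$$
s^2:=\frac{npA^2}{\sigma^2}\le\frac{8c_0^2\,n\delta(LR)^2}{\sigma^2J^{d+4}}\le8c_0^2\ln n\le\frac{\ln K}8.
$$

*Step 2: most signs remain uncertain.* Let the $\theta_k$ be independent fair signs. Given the data they are still independent, with log posterior odds

$$
\ell_k=\frac{2A}{\sigma^2}\sum_{i:X_i\in\mathbb Q_k}\{Y_i-m_*(X_i)\}.
$$

The variable $\theta_k\ell_k$ has mean $2s^2$. Its variance is at most $4s^2A^2/\sigma^2+4s^2\le8s^2$. Chebyshev's inequality gives $\Pr\{|\ell_k|>(\ln K)/2\}\le16/\ln K$.

Call $k$ *uncertain* if $|\ell_k|\le(\ln K)/2$. By Markov's inequality, at least $3K/4$ indices are uncertain with probability at least $1-64/\ln K$. For an uncertain index, each sign has posterior probability at most $\sqrt K/(1+\sqrt K)$.

*Step 3: conclusion.* Fix data for which at least $3K/4$ indices are uncertain and the trimmed probability is at most $\delta$. Then $\tilde{\mathbb S}_n$ meets at least $3K/4$ of the cubes $\mathbb Q_k$, $k\ne0$. It therefore meets at least $K/2$ cubes with uncertain indices. On $\mathbb Q_k$ we have $m_\theta=m_*+A\theta_k$. So, for each cube that is met, at most one value of $\theta_k$ is compatible with $\sup_{\tilde{\mathbb S}_n}|\tilde m_n-m_\theta|<A$.

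Take $c=c_0/4$. The probability in the theorem, averaged over $\theta$, is at most

$$
\frac{64}{\ln K}+\left(\frac{\sqrt K}{1+\sqrt K}\right)^{K/2},
$$

which tends to zero. □

### A.4 Proof of Theorem 4

One further lemma is needed.

**Lemma 5** *Let Assumptions 1–3 hold and let $0<w\le\sigma$. Let $\mathbb P\subset\mathbb R_+^d$ be a parallelepiped centered at $x$. Suppose that $l-2w\le m\le l$ on $\mathbb P$ for some affine $l$, and that $\mu$ dominates $r$ times Lebesgue measure on $\mathbb P$. If*

$$
n\,r\operatorname{vol}(\mathbb P)\,w^2\ge132\cdot8^dv_d^{-1}\sigma^2\Lambda,\tag{12}
$$

*then $W(x)\le12w$ on $\Omega_n$.*

#### A.4.1 Proof of Lemma 5

Use affine coordinates in which $\mathbb P=[-1,1]^d$. By (12), each ball $\mathcal E\subset\mathbb P$ of radius $1/4$ has $n\mu(\mathcal E)\ge132\Lambda\sigma^2/w^2$. Lemma 1(iii) gives $N(\mathcal E)\ge64\Lambda\sigma^2/w^2$. Thus $N(\mathcal E)\ge16\Lambda$ and $t(\mathcal E)\le w$.

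Let $g\in\mathcal C_n$. For each $s\in\{-1,1\}^d$, Lemma 1(ii) provides a point $z^{(s)}$ in the ball centered at $3s/4$ at which $g<m+w\le l+w$. This point satisfies $s_jz^{(s)}_j\ge1/2$ for all $j$. Hence $\max_sv^\top z^{(s)}\ge\|v\|_1/2$ for every vector $v$, and the convex hull of the $z^{(s)}$ contains $[-1/2,1/2]^d$. The concave function $\phi=l+w-g$ is therefore nonnegative on that cube.

The ball of radius $1/4$ centered at the origin contains a point at which $g>m-w\ge l-3w$. There $\phi\le4w$. Lemma 2 gives $0\le\phi(x)\le12w$. As $g\in\mathcal C_n$ is arbitrary, $W(x)\le12w$. □

#### A.4.2 Proof of Theorem 4

*Proof of (i).* Take the upper semicontinuous version of $f_0$, and put $\tau=\sigma\sqrt{\Lambda/n}$. Let $K\ge1$ be a constant to be chosen, and put $w=2K\omega(x,\tau)$. Constant shifts of $m$ show that $w>0$. If $w>\sigma$, the claim is immediate, so assume that $w\le\sigma$.

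For $a\in\mathbb R^d$, define

$$
l_a(u)=m(x)+w+a^\top(u-x),\qquad\Psi(a)=\int(l_a-m)_+^2f_0.
$$

The function $\max(m,l_a)$ belongs to $\mathcal M_\infty$ and exceeds $m$ by $w$ at $x$. By (7), $\omega(x,K\tau)<w$. Hence $\int(l_a-m)_+^2d\mu>K^2\tau^2$, and

$$
\Psi(a)\ge K^2\tau^2/\kappa\qquad\text{for all }a.\tag{13}
$$

We choose the slope $a$ by minimizing $\Psi$, which is a weighted version of the centering of sections in Caffarelli (1992). Since $m$ has an affine minorant and $f_0$ has all moments, $\Psi$ is finite and continuously differentiable.

The point $x$ must be interior to the convex support of $f_0$. Otherwise there is a unit vector $v$ with $v^\top(u-x)<0$ for $f_0$-almost all $u$. Dominated convergence then gives $\Psi(sv)\to0$ as $s\to\infty$, contradicting (13). Near the interior point $x$, $f_0$ is bounded away from zero and $m$ is bounded. So $\Psi(a)\to\infty$ as $\|a\|\to\infty$, and $\Psi$ has a minimizer $a$.

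Put $l=l_a$, $Z=\int(l-m)_+f_0$ and $q=(l-m)_+f_0/Z$, with $q=0$ outside the orthant. Then $q$ is an upper semicontinuous log-concave density. The condition $\nabla\Psi(a)=0$ says that its mean is $x$. Jensen's inequality for the concave function $l-m$ gives

$$
\Psi(a)=Z\int(l-m)\,q\le Zw.\tag{14}
$$

Let $\Sigma$ be the covariance of $q$, and put $\mathbb P=x+\Sigma^{1/2}[-\rho,\rho]^d$. By Lemma 3(i), $q\ge c_1(\det\Sigma)^{-1/2}$ on $\mathbb P$. In particular, $\mathbb P\subset\mathbb R_+^d$ and $l>m$ on $\mathbb P$. The function $l-m$ is concave and equals $w$ at the center of the symmetric set $\mathbb P$, so also $l-m\le2w$ on $\mathbb P$. By (13) and (14), almost everywhere on $\mathbb P$,

$$
f\ge\frac{f_0}\kappa\ge\frac{Zq}{2\kappa w}\ge r:=\frac{c_1K^2\tau^2}{2\kappa^2w^2(\det\Sigma)^{1/2}}.
$$

Therefore

$$
n\,r\operatorname{vol}(\mathbb P)\,w^2=\frac{c_1(2\rho)^dK^2}{2\kappa^2}\,\sigma^2\Lambda.
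$$

Choose $K$, depending only on $d$ and $\kappa$, so that (12) holds. Lemma 5 then gives $W(x)\le24K\omega(x,\tau)$. The second inequality in (i) follows from (7).

*Proof of (ii).* Let $g\in\mathcal M_\infty$ satisfy $\int(g-m)^2d\mu\le\sigma^2/n$. The Kullback-Leibler divergence between the samples generated by $m$ and $g$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under $m$, the interval $I$ thus contains both $m(x)$ and $g(x)$ with probability at least $1/2-2\alpha$. Its expected length is at least $(1/2-2\alpha)|g(x)-m(x)|$. Taking the supremum over $g$ completes the proof. □

### A.5 Proof of Theorem 5

For $g\in\mathcal G_L$, define on $\mathbb R_+^d$

$$
g^\circ(z)=g(z_1^2,\dots,z_d^2)+(2d+1)L\|z\|^2.
$$

The Hessian of the first term has entries

$$
4z_jz_k\frac{\partial^2g}{\partial x_j\partial x_k}+2\cdot\mathbf 1\{j=k\}\frac{\partial g}{\partial x_j}.
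$$

By (8), its operator norm is at most $(4d+2)L$. Hence, in the interior of the orthant,

$$
0\preceq\nabla^2g^\circ\preceq(8d+4)L\,I,\qquad|\partial g^\circ/\partial z_j|\le(4d+4)Lz_j.\tag{15}
$$

By continuity, $g^\circ$ is convex on $\mathbb R_+^d$.

Put $Z_i=(\sqrt{X_{i1}},\dots,\sqrt{X_{id}})$ and $Y_i^\circ=Y_i+(2d+1)L\|Z_i\|^2$. Then $Y_i^\circ-g^\circ(Z_i)=Y_i-g(X_i)$. So the band of Sect. 3.1 is the band (3) for the data $(Y_i^\circ,Z_i)$ and the class $\{g^\circ:g\in\mathcal G_L\}$, shifted by a known function. Assumptions 1–3 hold for this transformed problem.

*Proof of (i).* Coverage follows from Theorem 1(i). The cube $[0,R_n]^d$ corresponds to $\mathbb B=[0,\sqrt{R_n}]^d$, and (15) gives $V(\mathbb B)\le(8d+8)LR_n$. The proof of Theorem 2(i) now applies.

*Proof of (ii).* Repeat Sect. A.3 with $m_*=0$. The derivative bounds on the perturbation found there show that $m_\theta\in\mathcal G_L$.

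*Proof of (iii).* Let $z$ correspond to a point of $\mathbb S_X$, and let $\mathbb P$ be the cube centered at $z$ with edge $2\sqrt{b_n}$. For large $n$, uniformly in $z$,

$$
\mathbb P\subset\prod_j\big[\eta_j^{1/2}/2,\ 2\eta_j^{-1/2}\big].
$$

On this set the density of $Z_i$ is at least $r=r_n'\prod_j\eta_j^{1/2}$. By (15), $m^\circ$ exceeds its tangent plane at $z$ by at most $(4d+2)dLb_n$ on $\mathbb P$.

Take $w=Cb_n$. Then $n\,r\operatorname{vol}(\mathbb P)\,w^2=2^dC^2\ln n$. For a large constant $C$ and all large $n$, the conditions of Lemma 5 are met. Thus $\sup_{\mathbb S_X}W\le12Cb_n$ on $\Omega_n$, and the Borel-Cantelli lemma finishes the proof. □

### A.6 Proof of Theorem 6

A nonnegative concave function on $[0,\infty)$ is nondecreasing, and its slope at $u>0$ is at most its value at $u$ divided by $u$. This applies to each $g\in\mathcal M$ in each coordinate.

Let $\mathbb B=\prod_j[u_j,3u_j/2]$, with $\eta_j\le u_j\le\eta_j^{-1}$. Its edges are $s_j=u_j/2$, and $\mathbb B^+=\prod_j[u_j/2,2u_j]$. On $\mathbb B^+$ we have $g\le M_\eta$, so the slope of $g$ in coordinate $j$ lies in $[0,M_\eta/s_j]$. Hence $V(\mathbb B)\le M_\eta$.

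The interval $[\eta_j,\eta_j^{-1}]$ is covered by at most $1+2\ln(1/\eta_j)/\ln(3/2)\le5\ln(e/\eta_j)$ intervals of the form $[u_j,3u_j/2]$. Apply Theorem 1 to $-Y_i$ and $-\mathcal M$, and sum (5) over the resulting hyperrectangles. □
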